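# The Approximability of Agent Envy-Free Pricing in Multi-Unit Markets, With and Without Buyer Preselection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who offers $m$ identical items, at a common unit price, to $n$ buyers whose valuations are given as explicit tables. An outcome is agent envy-free if no buyer prefers the purchase of another buyer, or no purchase, to her own. Bilò, Flammini, Monaco and Moscardelli (2022) allowed the seller to preselect the buyers. They left open the complexity of optimizing over agent envy-free outcomes in these markets, for both social welfare and revenue.

We determine both approximation thresholds and show that preselection changes neither. Social welfare is NP-hard to approximate within $2-\epsilon$, even for monotone valuations, and it admits a $2$-approximation. For arbitrary valuations, revenue is NP-hard to approximate within $(1-\epsilon)\ln\min\{n,m\}$, and it admits a $\max\{2,1+\ln\min\{n,m\}\}$-approximation. For monotone valuations, revenue admits a $(2+\epsilon)$-approximation and is NP-hard to approximate within $5/4-\epsilon$. We also answer another of their questions: for arbitrary valuations, the worst-case factor by which preselection raises agent envy-free social welfare is exactly $2$.

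## 1. Introduction

Selling identical items at one price per item is among the simplest ways to run a market. There are two common ways of asking that the result be fair. Under *market envy-freeness*, every buyer obtains a quantity that she likes best at the posted price. Under the weaker *agent envy-freeness*, also called pair envy-freeness, she compares her purchase only with buying nothing and with the purchases of the others.

Bilò et al. (2022) introduced *buyer preselection*, in which the seller chooses who is admitted to the market and owes fairness only to those admitted. For identical items and market envy-freeness, they solved the problem in polynomial time for both social welfare and revenue. They left agent envy-freeness open. The following example shows the additional difficulty.

**Example 1.** There are four items and two buyers. Buyer 1 has value $2$ for one or two items and value $3$ for three or four. Buyer 2 has value $1$ for any non-empty bundle. At unit price $1$, selling three items to buyer 1 and nothing else is agent envy-free. Buyer 1 would prefer a single item, but nobody has bought one.

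Buyer 2 is willing to buy the remaining item. If she does, however, buyer 1 envies her. Preselection cannot make these two sales compatible, since both buyers would have to be admitted.

The seller therefore chooses both a price and a *menu* of bundle sizes, and a size offered to one buyer can spoil a sale to another. We ask how well this choice can be made in polynomial time.

### 1.1 Our Contribution

Table 1 summarizes our results. We write $H_k=\sum_{j=1}^k 1/j\le 1+\ln k$, and $\epsilon>0$ is any constant.

| Objective | Valuations | NP-hard factor | Polynomial time factor |
|---|---|---|---|
| Social welfare | arbitrary or monotone | $2-\epsilon$ (Theorem 5) | $2$ (Theorem 7) |
| Revenue | arbitrary | $(1-\epsilon)\ln m$, with $n\le m$ (Theorem 10) | $\max\{2,H_{\min\{n,m\}}\}$ (Theorem 11) |
| Revenue | monotone | $5/4-\epsilon$ (Theorem 12) | $2+\epsilon$ (Theorem 14) |

*Table 1: Agent envy-free pricing of identical items with explicitly given valuations. Every entry holds both with and without preselection.*

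The main results are the two tight lower bounds in the first two rows. All three lower bounds hold even if the algorithm may preselect and is compared with an optimum that may not. Our algorithms, in contrast, never preselect and are compared with an optimum that does.

The lower bounds come from one hitting problem with blue and red sets. We place copies of its ground set at many scales of bundle size. A buyer can be served well if the menu hits her blue set at her own scale. If it hits her red set at certain other scales, she is diverted there. For social welfare she is diverted to a larger bundle, which wastes supply. For revenue she is diverted to a smaller one, which lowers her payment. On negative instances, serving one scale well spoils almost all the scales that it can divert.

#### 1.1.1 Comparison with Previous Results

Bilò et al. (2022, Section 6) pose three questions on agent envy-free multi-unit markets. Two concern the complexity of maximizing social welfare and revenue, and Table 1 answers them. The third asks for an upper bound on the welfare gained by preselection. Their Claim 25 shows that the gain can approach $2$, and Corollary 8 shows that it never exceeds $2$.

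Monaco, Sankowski, and Zhang (2015) and Flammini, Mauro, and Tonelli (2019) study revenue in multi-unit markets without preselection, the latter with envy restricted to a social graph. For general valuations and a common unit price, this line of work gives logarithmic approximations. Its polylogarithmic hardness results concern bundle pricing, where each size has its own price.

To our knowledge, no earlier result excluded a polynomial time approximation scheme in our model for either objective. Nor do we know of an earlier constant approximation of revenue for general monotone valuations.

### 1.2 Related Work

The algorithmic study of envy-free pricing goes back to Guruswami et al. (2005). For distinct items and unit-demand buyers, Briest (2008) and Chalermsook, Laekhanukit, and Nanongkai (2013) prove polylogarithmic inapproximability under assumptions stronger than $\mathsf P\neq\mathsf{NP}$.

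At a fixed price and with unlimited supply, choosing a menu is an assortment problem with ranking preferences. Aouad, Farias, Levi, and Segev (2018) prove nearly logarithmic hardness for such problems, in terms of the ratio between the extreme prices. Their reduction, like Briest's, arranges buyers in scales and diverts them to cheaper products, and our revenue reduction follows this pattern. Here, however, the seller also chooses the unit price, and all sizes must be polynomially bounded. Theorem 11 adapts the analysis of revenue-ordered assortments by Berbeglia and Joret (2020, Theorem 3.3).

Our hitting problem is a version of the gap problem used by Feldman (2006) for agnostic learning of monomials. It is also close to red-blue set cover (Carr, Doddi, Konjevod, & Marathe, 2000). We need NP-hardness with subconstant error, which we derive by standard arguments from a theorem of Dinur and Steurer (2014).

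Lemma 6 adapts the greedy argument for multiple-choice knapsack (Kellerer, Pferschy, & Pisinger, 2004). Lemma 13 uses the familiar idea, attributed to Nisan, of absorbing rounding errors by a proportional discount (see Chawla, Hartline, & Kleinberg, 2007).

## 2. Model and Definitions

### 2.1 Markets and Stable Outcomes

A *multi-unit market* $\Gamma$ has $m$ identical items and $n$ buyers. Buyer $i$ has a valuation $v_i:\{0,\dots,m\}\to\mathbb Q_{\ge0}$ with $v_i(0)=0$. As in Bilò et al. (2022, Section 5), all values are listed in the input. The market is *monotone* if every $v_i$ is non-decreasing. We write $[k]=\{1,\dots,k\}$.

An *outcome* $(x,p)$ consists of a unit price $p\ge0$ and integers $x_i\ge 0$ with $\sum_i x_i\le m$. Buyer $i$ is a *winner* if $x_i>0$. Her utility for $s$ items is $u_i(s,p)=v_i(s)-ps$. The two objectives are
$$\mathsf{SW}(x,p)=\sum_i v_i(x_i),\qquad \mathsf{REV}(x,p)=p\sum_i x_i.$$

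**Definition 1.** *An outcome is **agent envy-free** if $u_i(x_i,p)\ge\max\{0,u_i(x_j,p)\}$ for all buyers $i,j$. It is a **preselected outcome** if this inequality holds whenever $i$ is a winner.*

Preselected outcomes are exactly those that are agent envy-free for some subset of the buyers and give nothing to the others.

A *menu* is a set $S\subseteq\{0,\dots,m\}$ containing $0$. Define
$$D_i(S,p)=\operatorname*{argmax}_{s\in S}u_i(s,p),\qquad d_i(S,p)=\max D_i(S,p),\qquad d(S,p)=\sum_i d_i(S,p).$$
An outcome is agent envy-free if and only if some menu $S$ satisfies $x_i\in D_i(S,p)$ for all $i$.

**Claim 2.** *The function $d_i(S,\cdot)$ is non-increasing and left-continuous. It jumps only at prices of the form $(v_i(s)-v_i(s'))/(s-s')$, and its right limit at $p$ is $\min D_i(S,p)$.*

Indeed, $\max_{s\in S}u_i(s,\cdot)$ is convex and piecewise linear. Its left and right slopes at $p$ are $-\max D_i(S,p)$ and $-\min D_i(S,p)$.

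### 2.2 Pricing and Preselection Problems

Let $\mathsf{obj}\in\{\mathsf{SW},\mathsf{REV}\}$. The *pricing problem* maximizes $\mathsf{obj}$ over agent envy-free outcomes, and the *buyer preselection problem* maximizes it over preselected outcomes. We denote their optimal values by $\mathrm{opt}_{\mathsf{obj}}(\Gamma)\le\mathrm{pre}_{\mathsf{obj}}(\Gamma)$. We write $\mathsf{SW}^*(\Gamma)$ for the maximum welfare over all outcomes, fair or not.

We say that $\mathsf{obj}$ has a *hard gap* $\gamma$ on a class of markets if, given $\Gamma$ in the class and $y>0$, it is NP-hard to distinguish
$$\mathrm{opt}_{\mathsf{obj}}(\Gamma)\ge y\qquad\text{from}\qquad \mathrm{pre}_{\mathsf{obj}}(\Gamma)<y/\gamma .$$
Unless $\mathsf P=\mathsf{NP}$, neither problem then has a polynomial time $\gamma$-approximation.

### 2.3 Red-Blue Systems

**Definition 3.** *A **red-blue system** consists of a set $U=\{0,\dots,\nu-1\}$ and $T$ pairs $(B_t,R_t)$ of subsets of $U$. For $F\subseteq U$, let $\mathrm{blue}(F)$ be the fraction of indices $t$ with $F\cap B_t\ne\emptyset$, and let $\mathrm{red}(F)$ be the fraction with $F\cap R_t\neq\emptyset$. The system is*

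- ***$\delta$-good** if some $F$ has $\mathrm{blue}(F)=1$ and $\mathrm{red}(F)\le\delta$;*
- ***$\delta$-bad** if every $F$ with $\mathrm{blue}(F)\ge\delta$ has $\mathrm{red}(F)\ge1-\delta$.*

Both properties are preserved when $\delta$ increases.

A Label Cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a relation $\pi_e\subseteq\Sigma^2$ for each edge. Its *value* is the largest fraction of edges whose relations are satisfied by a labeling of the vertices.

Our reductions use one external result (Dinur & Steurer, 2014, Corollary 1.4 in the arXiv version). *For every constant $c>0$, given a Label Cover instance of size $z_0$ with $|\Sigma|\le z_0$, it is NP-hard to distinguish value $1$ from value at most $(\log z_0)^{-c}$.* We take the edges to be unweighted, since weights can be rounded and replaced by polynomially many parallel edges.

**Lemma 4.** *Given a red-blue system and an integer $z\ge\nu T$, it is NP-hard to distinguish $\delta$-good from $\delta$-bad systems for $\delta=1/\ln^2 z$. This remains true when $z$ is required to exceed any fixed constant.*

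*Proof.* Take a Label Cover instance as above with $c=22$. Instances of bounded size can be solved directly, so we assume that $z_0$ is large. Set $K=\lceil\log z_0\rceil^3$.

Let $U$ consist of the triples $(e,\sigma,\sigma')$ with $(\sigma,\sigma')\in\pi_e$. If $e=(w,w')$, this triple *proposes* $\sigma$ for $w$ and $\sigma'$ for $w'$.

A *slot* is a triple $(e,w,\sigma)$, where $w$ is an endpoint of $e$ and $\sigma\in\Sigma$. An element of $U$ *marks* this slot if it proposes $\sigma$ for $w$, whichever edge the element belongs to. For $F\subseteq U$, let $\Lambda_F(w)$ be the set of labels that elements of $F$ propose for $w$. The number of slots marked by $F$ is
$$\mu(F)=\sum_{(w,w')\in E}\big(|\Lambda_F(w)|+|\Lambda_F(w')|\big).$$

Choose a prime $q\in[2z_0^2,4z_0^2]$ and identify the slots with distinct elements of $\mathbb Z_q$. Let $\theta=\lfloor q/(2K|E|)\rfloor\ge1$. For $(\alpha,\alpha')\in\mathbb Z_q^2$, let $\Omega_{\alpha,\alpha'}$ be the set of slots $\omega$ with $(\alpha\omega+\alpha'\bmod q)<\theta$. For uniformly random $(\alpha,\alpha')$, slots belong to this set pairwise independently, each with probability
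$$\rho=\frac\theta q\in\Big[\frac1{4K|E|},\frac1{2K|E|}\Big].$$

The system has one pair for every $t=(e,\alpha,\alpha')\in E\times\mathbb Z_q^2$. The set $B_t$ contains the elements of $U$ whose edge is $e$. The set $R_t$ contains those that mark a slot of $\Omega_{\alpha,\alpha'}$.

If the value is $1$, let $F$ contain, for each edge, the triple given by a satisfying labeling. Then $\mathrm{blue}(F)=1$ and $\mu(F)=2|E|$. The union bound gives $\mathrm{red}(F)\le 2|E|\rho\le1/K$.

Now suppose that the value is at most $(\log z_0)^{-22}$, and let $\mathrm{blue}(F)\ge1/K$. We claim that $\mu(F)\ge4K^2|E|$. Otherwise, by Markov's inequality, at most a $1/(2K)$ fraction of the edges have $|\Lambda_F(w)|+|\Lambda_F(w')|>8K^3$. At least a $1/(2K)$ fraction of the edges then have a triple in $F$ and satisfy $|\Lambda_F(w)|\,|\Lambda_F(w')|\le16K^6$. Label every vertex independently and uniformly from $\Lambda_F(w)$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $1/(32K^7)>(\log z_0)^{-22}$, a contradiction.

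The number of marked slots in a random $\Omega_{\alpha,\alpha'}$ therefore has mean $\rho\mu(F)\ge K$, and its variance is at most its mean. By Chebyshev's inequality, $\mathrm{red}(F)\ge1-1/K$.

Finally, set $z=z_0^9$. For large $z_0$ we have $\nu T\le z_0^3\cdot16z_0^5\le z$ and $1/K\le1/\ln^2z$. ∎

## 3. Results for Social Welfare

Without fairness constraints, welfare can be maximized exactly by dynamic programming. We show that agent envy-freeness makes every constant factor below $2$ intractable.

In the reduction, one large buyer accounts for about half of the welfare. Serving her caps the price and leaves little supply. Deciding whether the other half can be collected from that supply is the hard part.

**Theorem 5.** *For every $\epsilon\in(0,1)$, social welfare has a hard gap $2-\epsilon$ on monotone multi-unit markets.*

*Proof.* Fix an integer $L>14/\epsilon$. Take a system from Lemma 4, with $z$ large enough that $\delta\le1/(2L^L)$. Define
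$$r_k=\nu L^k\quad(k\in[L+1]),\qquad Z=r_L,\qquad V=LTZ,\qquad C=3V.$$
For $k\in[L]$, *block* $k$ is the set of sizes $\{r_k+a:a\in U\}$. It is contained in $[r_k,2r_k)$, so the blocks are disjoint and lie below $C$.

For each $k\in[L]$ and $t\in[T]$, create a *class* $(k,t)$ of $L^{L-k}$ *small* buyers, each of *level* $k$ and *weight* $r_k$. Every class has weight $Z$, and the total weight is $V$. Let $n_0$ be the number of small buyers, and set
$$Q=4Ln_0,\qquad G=QV,\qquad m=G+C.$$

A buyer of class $(k,t)$ has the valuation
$$v(s)=\begin{cases}0&\text{if } s<r_k,\\ Qr_k+s+\beta(s)&\text{if } r_k\le s\le C,\\ Qr_k+C+1&\text{if } s>C,\end{cases}$$
where her *bonus* is
$$\beta(s)=\begin{cases}3/4&\text{if } s=r_j+a\text{ with }k<j\le L\text{ and }a\in R_t,\\ 1/2&\text{if } s=r_k+a\text{ with }a\in B_t,\\ 1/4&\text{for every other } s\ge r_{k+1},\\ 0&\text{for every other } s.\end{cases}$$
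One further *large* buyer has value $G$ for at least $G$ items, and value $0$ otherwise. All valuations are monotone, since $0\le\beta<1$. The market has polynomial size, since $L$ is constant.

**Good systems.** Let $F$ witness that the system is $\delta$-good. Use price $1$ and the menu
$$S=\{0,G\}\cup\{r_k+a:k\in[L],\ a\in F\}.$$
Give $G$ items to the large buyer, which is a best choice for her. Give every small buyer a best choice from $S$.

A buyer of class $(k,t)$ has utility $Qr_k+\beta(s)$ for $s\in[r_k,C]$. Her utility is non-positive for smaller sizes, and it is less than $Qr_k$ for size $G$. Since $F$ meets $B_t$, she chooses a size in some block $j\ge k$. If $F\cap R_t=\emptyset$, the best available bonus is $1/2$, so she chooses in block $k$ and takes fewer than $2r_k$ items.

At most $\delta T$ indices $t$ have $F\cap R_t\neq\emptyset$. Each of them accounts for at most $L^L$ buyers, who take fewer than $2Z$ items apiece. The small buyers therefore take at most
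$$2V+2\delta TL^LZ\le 2V+TZ\le C$$
items. The outcome is feasible and agent envy-free, and its welfare is at least $G+QV=2G$.

**Bad systems.** Let $(x,p)$ be any preselected outcome. Call a small buyer $i$ of level $k$ *served* if $x_i\ge r_k$, and let $V'$ be the total weight of the served buyers. The small buyers contribute at most
$$QV'+n_0(C+1)\le QV'+G/L \tag{1}$$
to the welfare. If the large buyer gets fewer than $G$ items, the welfare is thus at most $(1+1/L)G$.

Suppose that she gets at least $G$ items. Then $p\le1$, because her utility is non-negative, and the small buyers share at most $C$ items. A buyer of level $k$ with $x_i\ge r_{k+1}$ uses at least $L$ items per unit of weight. Such buyers have total weight at most $C/L=3V/L$. Call the other served buyers *frugal*.

Consider a frugal buyer $i$ of class $(k,t)$, and any sold size $s$ with $r_{k+1}\le s\le C$. Absence of envy gives
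$$(1-p)x_i+\beta(x_i)\ge(1-p)s+\beta(s).$$
Since $p\le1$ and $x_i<s$, we obtain $\beta(x_i)\ge\beta(s)$. Moreover, $\beta(x_i)\in\{0,1/2\}$. Writing $F_j=\{a\in U: r_j+a\text{ is a sold size}\}$, we deduce two facts.

- (a) $F_j\cap R_t=\emptyset$ for every level $j>k$, since otherwise some such $s$ has bonus $3/4$.
- (b) If there is a frugal buyer of a higher level, then $F_k\cap B_t\neq\emptyset$. Indeed, that buyer's size gives $i$ a bonus of at least $1/4$, which forces $\beta(x_i)=1/2$.

Let $k_0$ be the highest level containing a frugal buyer, and let $k_1$ be the highest level with $\mathrm{blue}(F_{k_1})\ge\delta$. Set either to $0$ if no such level exists. At any level $k\notin\{k_0,k_1\}$, at most $\delta T$ classes contain frugal buyers:

- if $k>k_0$, there are none;
- if $k<k_1$, this follows from (a), because $\mathrm{red}(F_{k_1})\ge1-\delta$;
- if $k_1<k<k_0$, it follows from (b), because $\mathrm{blue}(F_k)<\delta$.

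The frugal buyers hence have weight at most $2TZ+\delta LTZ\le3V/L$, and $V'\le6V/L$. By (1), the welfare is at most $(1+7/L)G$. The theorem follows, since $2/(1+7/L)>2-\epsilon$. ∎

For the matching upper bound, we raise the price until the demand for a menu crosses the supply. The same step is used in our revenue algorithms.

**Lemma 6.** *Given a multi-unit market $\Gamma$, a menu $S$ and a rational price $p\ge 0$, one can compute in polynomial time two agent envy-free outcomes such that:*

1. *one of them has revenue at least $p\cdot\min\{d(S,p),m/2\}$;*
2. *if $p=0$ and $S=\{0,\dots,m\}$, one of them has welfare at least $\mathsf{SW}^*(\Gamma)/2$.*

*Proof.* If $d(S,p)\le m$, giving $d_i(S,p)$ items to each buyer $i$ at price $p$ satisfies both statements.

Otherwise, let $q\ge p$ be the largest price with $d(S,q)>m$. Demand vanishes at high prices, so by Claim 2 this price exists and is one of $O(nm^2)$ explicit candidates. The same claim gives $\sum_i\min D_i(S,q)\le m$.

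Start by giving $\min D_i(S,q)$ items to each buyer. Move the buyers to $\max D_i(S,q)$ one at a time, and stop just before the supply is exceeded. This yields an agent envy-free outcome $o_1=(x,q)$, a buyer $b$, and a positive size $s\in D_b(S,q)$ such that
$$s+\sum_{i\ne b}x_i>m .$$

In the second outcome $o_2$, a single bundle of $s$ items is sold to a buyer $b'$ with the largest value for it, at unit price $v_{b'}(s)/s$. This outcome is agent envy-free, and $\mathsf{SW}(o_2)=\mathsf{REV}(o_2)\ge v_b(s)\ge qs$. Hence $\mathsf{REV}(o_1)+\mathsf{REV}(o_2)\ge qm\ge pm$, which proves the first statement.

For the second, let $x^*$ be an allocation of welfare $\mathsf{SW}^*(\Gamma)$. Then
$$\mathsf{SW}(o_1)+\mathsf{SW}(o_2)\ \ge\ v_b(s)+\sum_{i\ne b}v_i(x_i)\ \ge\ \sum_i\max_{s'\in S}u_i(s',q)+qm\ \ge\ \sum_i v_i(x_i^*).\qquad∎$$

The second statement gives the following result.

**Theorem 7.** *In every multi-unit market $\Gamma$, an agent envy-free outcome of welfare at least $\mathsf{SW}^*(\Gamma)/2\ge\mathrm{pre}_{\mathsf{SW}}(\Gamma)/2$ can be computed in polynomial time.*

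For every $\epsilon>0$, Bilò et al. (2022, Claim 25) give a market with single-minded buyers in which $\mathrm{pre}_{\mathsf{SW}}\ge(2-\epsilon)\,\mathrm{opt}_{\mathsf{SW}}$. Their example is therefore extremal.

**Corollary 8.** *Over multi-unit markets with arbitrary valuations, not all zero, the supremum of $\mathrm{pre}_{\mathsf{SW}}(\Gamma)/\mathrm{opt}_{\mathsf{SW}}(\Gamma)$ is $2$.*

## 4. Results for Revenue

We first describe buyers through lists of acceptable sizes and budgets. We turn these into valuations in one way here, and in another way in Section 5.

Fix a red-blue system and positive integers $D$ and $I$. For $\ell\ge D$, *block* $\ell$ now denotes the set $\{\nu\ell+a:a\in U\}$. Two sizes in one block differ by a factor of at most $1+1/D$. For $i\in[I]$, define
$$\ell_i=\lfloor DI/i\rfloor\ge D,\qquad w_i=\nu(\ell_i+1),$$
and set $Z=\nu DI$ and $V=T\sum_{i}w_i$. Then
$$\frac Zi\le w_i\le\Big(1+\frac1D\Big)\nu\ell_i\le\Big(1+\frac1D\Big)\frac Zi,\qquad TZH_I\le V\le2TZH_I. \tag{2}$$

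For each $i\in[I]$ and $t\in[T]$, buyer $(i,t)$ has *budget* $w_i$ and *list*
$$\mathcal L_{i,t}=\{\nu\ell_i+a:a\in B_t\}\ \cup\ \{\nu\ell+a: D\le\ell\le\ell_i,\ a\in R_t\}.$$
Every size in this list is smaller than $w_i$, and the budgets sum to $V$.

**Lemma 9.**

1. *If the system is $\delta$-good, there is a menu $S\subseteq\{0,\dots,V\}$ that meets every list and satisfies*
$$(1-\delta)(1-1/D)V\le\sum_{i,t}\min(S\cap\mathcal L_{i,t})\le V.$$
2. *Let the system be $\delta$-bad, and let $S$ be any set of sizes. Suppose that, at a common unit price, each buyer $(i,t)$ either buys nothing, or buys $\min(S\cap\mathcal L_{i,t})$ items and pays at most $w_i$. Then the total payment is at most*
$$\Big(\frac{(1+1/D)^2}{H_I}+\delta\Big)V.$$

*Proof.* For the first statement, let $F$ witness that the system is $\delta$-good, and take
$$S=\{0\}\cup\{\nu\ell+a:D\le\ell\le DI,\ a\in F\}.$$
Its sizes are below $w_1\le V$, and it meets every list because $\mathrm{blue}(F)=1$. At least $(1-\delta)T$ indices $t$ have $F\cap R_t=\emptyset$. For them, $S\cap\mathcal L_{i,t}$ lies in block $\ell_i$, so its minimum is at least $\nu\ell_i\ge(1-1/D)w_i$. The upper bound holds because listed sizes are smaller than budgets.

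For the second statement, let $F_\ell=\{a\in U:\nu\ell+a\in S\}$ for $\ell\ge D$. Let $\ell^*$ be the least $\ell$ with $\mathrm{blue}(F_\ell)\ge\delta$, and let $\lambda_t$ be the least $\ell$ with $F_\ell\cap R_t\ne\emptyset$. A minimum over an empty set is $\infty$. Call a winner $(i,t)$ *diverted* if $\lambda_t\le\ell_i$.

Fix $t$. For a diverted winner $(i,t)$, the set $S\cap\mathcal L_{i,t}$ meets block $\lambda_t$ and no lower block. All diverted winners with this $t$ therefore buy from the same block. If there are any, let $(i',t)$ be the one with the largest index $i'$. There are at most $i'$ of them, and each pays at most $(1+1/D)w_{i'}$. By (2), together they pay at most $(1+1/D)^2Z$. Summing over $t$, diverted winners pay at most $(1+1/D)^2V/H_I$.

Now fix $i$, and consider the winners $(i,t)$ that are not diverted.

- If $\ell_i<\ell^*$, each of them buys from the blue part of her list, so $F_{\ell_i}\cap B_t\neq\emptyset$. This holds for fewer than $\delta T$ indices $t$.
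- If $\ell_i\ge\ell^*$, each of them has $\lambda_t>\ell^*$, so $F_{\ell^*}\cap R_t=\emptyset$. Since the system is $\delta$-bad, this holds for at most $\delta T$ indices $t$.

Winners who are not diverted thus pay at most $\delta T\sum_iw_i=\delta V$ in total. ∎

**Theorem 10.** *For every $\epsilon\in(0,1)$, revenue has a hard gap $(1-\epsilon)\ln m$ on multi-unit markets with $n\le m$ and arbitrary (not necessarily monotone) valuations. This holds even if each valuation takes at most one non-zero value.*

*Proof.* Take a system from Lemma 4. Let $D$ be a large constant, and set $I=z^D$ and $m=V$. Buyer $(i,t)$ has value $w_i$ for every size in $\mathcal L_{i,t}$, and value $0$ for all other sizes. By (2), for large $z$,
$$n=TI\le m\le2T\nu D\,z^D(1+D\ln z)\le z^{D+2}.$$
The market thus has polynomial size, and $H_I\ge D\ln z\ge\frac D{D+2}\ln m$. Since $\delta=1/\ln^2z$, we may also assume that $\delta\le\delta H_I\le1/D$.

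If the system is $\delta$-good, offer the menu of Lemma 9(1) at price $1$. Every buyer's best choice is her smallest listed size on the menu. These choices are feasible, so $\mathrm{opt}_{\mathsf{REV}}\ge(1-1/D)^2V$.

If the system is $\delta$-bad, consider a preselected outcome with positive price, and let $S$ be its set of sold sizes. A winner has non-negative utility, so she buys a listed size and pays at most her budget. She envies nobody, so this size is the smallest in $S\cap\mathcal L_{i,t}$. Lemma 9(2) gives
$$\mathrm{pre}_{\mathsf{REV}}\le\big((1+1/D)^2+1/D\big)\,V/H_I.$$

The ratio between the two bounds is at least
$$\frac{(1-1/D)^2}{(1+1/D)^2+1/D}\cdot\frac D{D+2}\cdot\ln m,$$
which exceeds $(1-\epsilon)\ln m$ for large $D$. ∎

The next theorem shows that the leading constant is optimal.

**Theorem 11.** *In every multi-unit market $\Gamma$, an agent envy-free outcome of revenue at least $\mathrm{pre}_{\mathsf{REV}}(\Gamma)/\max\{2,H_{\min\{n,m\}}\}$ can be computed in polynomial time.*

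*Proof.* Apply Lemma 6 to every menu $\{0\}\cup\{s,\dots,m\}$ and every price $v_i(s')/s'$, where $s,s'\in[m]$ and $i\in[n]$. Return the best outcome found.

Let $(x^*,p^*)$ be an optimal preselected outcome, which we may assume has positive revenue. Number its winners so that $x_1^*\ge\dots\ge x_k^*$, and note that $k\le\min\{n,m\}$. If $j$ maximizes $jx_j^*$, then $\sum_i x_i^*\le H_k\,jx_j^*$.

The algorithm tries $S=\{0\}\cup\{x_j^*,\dots,m\}$ together with $p=\min_{i\le j}v_i(x_i^*)/x_i^*\ge p^*$. Each buyer $i\le j$ has non-negative utility for $x_i^*\in S$ at price $p$, so $d_i(S,p)\ge x_j^*$. The revenue found is therefore at least
$$p^*\min\{jx_j^*,m/2\}\ \ge\ \frac{p^*\sum_ix_i^*}{\max\{2,H_k\}}.\qquad∎$$

## 5. The Monotone Case

The buyers in Theorem 10 may lose all their value by receiving an extra item. We now show that for monotone valuations, the best approximation factor for revenue is a constant larger than $1$, unless $\mathsf P=\mathsf{NP}$.

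In the lower bound, monotone buyers follow the lists of Section 4 as long as the price is at least $1$. Two additional buyers make lower prices unprofitable.

**Theorem 12.** *For every $\epsilon\in(0,1/4)$, revenue has a hard gap $5/4-\epsilon$ on monotone multi-unit markets.*

*Proof.* Fix a small $\eta>0$. Use the construction of Section 4 with constants $D$ and $I$, and with $z$ large, so that $1/D$, $4/H_I$ and $\delta$ are all at most $\eta/2$. By duplicating every pair of the system, we may assume that $T$ is even. Write $V=2g$. Since $V\ge D$, we have $\eta g\ge1$. Set $m=10g+1$.

Give buyer $(i,t)$ the monotone valuation
$$v(s)=\max\Big(\{0\}\cup\Big\{s'+\frac1{2s'}: s'\in\mathcal L_{i,t},\ s'\le s\Big\}\Big).$$
Its values are at most $w_i$. At any price $p\ge1$, every positive unlisted size has negative utility. A listed size $s$ has utility $(1-p)s+1/(2s)$, which is strictly decreasing in $s$ and is positive when $p=1$.

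Add two *large* buyers with the monotone valuations
$$v_1(s)=\begin{cases}0&\text{if } s\le5g,\\5g+1&\text{if } s>5g,\end{cases}\qquad v_2(s)=\begin{cases}0&\text{if } s<3g,\\3g&\text{if } 3g\le s\le5g,\\ \min\{s,6g+1\}&\text{if } s>5g.\end{cases}$$

If the system is $\delta$-good, add the sizes $5g+1$ and $3g$ to the menu of Lemma 9(1), and use price $1$. These sizes belong to no list, and they are best choices for buyers 1 and 2, respectively. All other buyers take their smallest listed size on the menu. The outcome is feasible and agent envy-free, with revenue at least $8g+(1-\eta)V=(10-2\eta)g$.

If the system is $\delta$-bad, consider a preselected outcome $(x,p)$ with $p>0$. No buyer pays more than her value. If at most one large buyer wins, the revenue is thus at most $6g+1+V=8g+1$.

Suppose that both win. Then $x_1\ge5g+1$, hence $3g\le x_2\le5g$, and together they pay at most $8g+1$. There are two cases.

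- If $p\ge1$, every other winner buys the smallest sold size on her list. By Lemma 9(2), these winners pay at most $\eta V=2\eta g$ in total.
- If $p<1$, we use $u_2(x_2,p)\le3g(1-p)$. If $x_1\le6g+1$, then $u_2(x_1,p)=(1-p)x_1$ exceeds this bound, and buyer 2 is envious. Hence $x_1>6g+1$. Since $px_1\le5g+1$, we get $u_2(x_1,p)\ge g$. Absence of envy now forces $p\le2/3$, so the revenue is at most $2m/3\le8g+1$.

In all cases the revenue is at most $(8+3\eta)g$. The theorem follows by taking $\eta$ small. ∎

For the upper bound, we first ignore the supply. After a small discount, monotone buyers need to compare each size only with a constant number of its neighbors in a suitably thinned menu. This permits dynamic programming.

**Lemma 13.** *Fix a rational $\eta\in(0,1)$. Given a monotone multi-unit market and a rational price $p>0$, one can compute in polynomial time a menu $\hat S$ such that, for every menu $S^*$,*
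$$d\big(\hat S,(1-\eta)^2p\big)\ge(1-\eta)^2\,d(S^*,p).$$

*Proof.* Let $p_1=(1-\eta)p$ and $p_2=(1-\eta)p_1$. Call a menu $0=s_0<s_1<\dots<s_h$ *sparse* if $s_{j+1}\ge(1+\eta^2)s_j$ for all $j<h$.

**Thinning a menu.** Given $S^*$, keep $0$ and the largest size. Scan the other sizes in decreasing order, and keep a size if it is at most $1/(1+\eta^2)$ times the last positive size kept. The resulting menu $S'$ is sparse. Every positive $s\in S^*$ has some $s^+\in S'$ with $s\le s^+\le(1+\eta^2)s$.

Suppose that $s=d_i(S^*,p)>0$, and let $s'\in S'$ satisfy $s'\le(1-\eta)s$. Then $s^+-s'\le(1+\eta)(s-s')$. By monotonicity and the optimality of $s$ in $S^*$,
$$v_i(s^+)-v_i(s')\ge v_i(s)-v_i(s')\ge p(s-s')\ge p_1(s^+-s').$$
So $s'$ is not the largest best choice of buyer $i$ in $S'$ at price $p_1$. It follows that
$$d(S',p_1)\ge(1-\eta)\,d(S^*,p). \tag{3}$$

**A local objective.** Choose a constant integer $K$ with $(1+\eta^2)^{-K}\le\eta$. For a sparse menu $S$ and $j\in[h]$, define the window $S_j=\{s_l:0\le l\le h,\ |l-j|\le K\}$. Let $c_{ij}=1$ if the largest maximizer of $u_i(\cdot,p_1)$ over $S_j$ is at least $s_j$, and let $c_{ij}=0$ otherwise. Define
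$$\Phi(S)=\sum_{j=1}^h(s_j-s_{j-1})\sum_i c_{ij}.$$
We claim that
$$(1-\eta)\,d(S,p_1)\le\Phi(S)\le d(S,p_2). \tag{4}$$

For the first inequality, let $d_i(S,p_1)=s_l>0$. Then $c_{ij}=1$ whenever $\max\{1,l-K+1\}\le j\le l$. Buyer $i$ thus contributes at least $s_l-s_{\max\{0,l-K\}}\ge(1-\eta)s_l$ to $\Phi(S)$.

For the second, suppose that $c_{ij}=1$, and let $s\ge s_j$ be the corresponding maximizer. We show that at price $p_2$, buyer $i$ weakly prefers $s$ to every $s'\in S$ with $s'<s_j$. If $s'\in S_j$, this holds at price $p_1$, and hence at the lower price $p_2$. Otherwise $s'<s_{j-K}\le\eta s$, and monotonicity gives
$$v_i(s)-v_i(s')\ge v_i(s)-v_i(s_{j-K})\ge p_1(s-s_{j-K})\ge p_2s\ge p_2(s-s').$$
Hence $d_i(S,p_2)\ge s_j$ whenever $c_{ij}=1$. By telescoping, buyer $i$ contributes at most $d_i(S,p_2)$ to $\Phi(S)$. This proves (4).

**Optimization.** The $j$-th term of $\Phi$ depends only on the tuple $(s_{j-K},\dots,s_{j+K})$, padded with blanks beyond the ends of the menu. Sparseness is a condition on consecutive sizes. A sparse menu $\hat S$ maximizing $\Phi$ can therefore be found by a longest path computation in an acyclic graph on these $m^{O(K)}$ tuples, where each arc shifts the window by one position. By (3) and (4),
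$$d(\hat S,p_2)\ge\Phi(\hat S)\ge\Phi(S')\ge(1-\eta)^2d(S^*,p).\qquad∎$$

**Theorem 14.** *For every fixed $\epsilon>0$ and every monotone multi-unit market $\Gamma$, an agent envy-free outcome of revenue at least $\mathrm{pre}_{\mathsf{REV}}(\Gamma)/(2+\epsilon)$ can be computed in polynomial time.*

*Proof.* Choose a rational $\eta\in(0,1/4]$ with $2/(1-\eta)^3\le2+\epsilon$. Let $v_{\max}=\max_{i,s}v_i(s)$, which we may assume is positive. For each price
$$p=(1-\eta)^jv_{\max},\qquad 0\le j\le\lceil(\ln m)/\eta\rceil,$$
compute the menu of Lemma 13, and apply Lemma 6 to it at price $(1-\eta)^2p$. Return the best outcome found.

Let $(x^*,p^*)$ be an optimal preselected outcome, and let $S^*$ consist of $0$ and its sold sizes. Selling a single bundle can raise $v_{\max}$, so $v_{\max}/m\le p^*\le v_{\max}$. One of the prices tried therefore satisfies $(1-\eta)p^*\le p\le p^*$.

Every winner has $x_i^*\in D_i(S^*,p^*)$. By Claim 2, $d(S^*,p)\ge d(S^*,p^*)\ge\sum_ix_i^*$. The revenue found is thus at least
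$$(1-\eta)^3p^*\min\Big\{(1-\eta)^2\sum_ix_i^*,\ \frac m2\Big\}\ \ge\ \frac{(1-\eta)^3}2\,p^*\sum_ix_i^*,$$
where we used $(1-\eta)^2\ge1/2$ and $\sum_ix_i^*\le m$. ∎

## 6. Final Remarks and Future Work

The two notions of fairness behave very differently for identical items. With market envy-freeness, the preselection problem can be solved exactly in polynomial time (Bilò et al., 2022, Theorem 21). With agent envy-freeness and arbitrary valuations, the approximation thresholds are $2$ for social welfare and $(1+o(1))\ln\min\{n,m\}$ for revenue, assuming $\mathsf P\ne\mathsf{NP}$. Both are attained by algorithms that exclude nobody.

We have not determined the threshold for revenue with monotone valuations. It lies between $5/4$ and $2$, and it may depend on whether preselection is allowed. It would also be interesting to know whether the welfare threshold drops below $2$ for subadditive valuations, since Theorem 5 relies on strong complementarities.

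## References

Aouad, A., Farias, V., Levi, R., & Segev, D. (2018). The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6), 1661–1669.

Berbeglia, G., & Joret, G. (2020). Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82. arXiv:1606.01371.

Bilò, V., Flammini, M., Monaco, G., & Moscardelli, L. (2022). Pricing problems with buyer preselection. *Journal of Artificial Intelligence Research*, 74, 1791–1822.

Briest, P. (2008). Uniform budgets and the envy-free pricing problem. In *Proceedings of ICALP*, pp. 808–819.

Carr, R. D., Doddi, S., Konjevod, G., & Marathe, M. (2000). On the red-blue set cover problem. In *Proceedings of SODA*.

Chalermsook, P., Laekhanukit, B., & Nanongkai, D. (2013). Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In *Proceedings of FOCS*, pp. 370–379.

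Chawla, S., Hartline, J. D., & Kleinberg, R. (2007). Algorithmic pricing via virtual valuations. In *Proceedings of EC*.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. In *Proceedings of STOC*. arXiv:1305.1979.

Feldman, V. (2006). Optimal hardness results for maximizing agreements with monomials. In *Proceedings of CCC*.

Flammini, M., Mauro, M., & Tonelli, M. (2019). On social envy-freeness in multi-unit markets. *Artificial Intelligence*, 269, 1–26.

Guruswami, V., Hartline, J. D., Karlin, A. R., Kempe, D., Kenyon, C., & McSherry, F. (2005). On profit-maximizing envy-free pricing. In *Proceedings of SODA*, pp. 1164–1173.

Kellerer, H., Pferschy, U., & Pisinger, D. (2004). *Knapsack Problems*. Springer.

Monaco, G., Sankowski, P., & Zhang, Q. (2015). Revenue maximization envy-free pricing for homogeneous resources. In *Proceedings of IJCAI*, pp. 90–96.
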